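# Robust utility maximization in a model with jumps: an existence dichotomy for regular additive penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust consumption and investment when the information is driven by a Brownian motion and finitely many Poisson processes. Models are penalized at a rate which is a sum of convex terms: one for the Brownian drift, at least quadratic, and one for each jump intensity, with closed domain and at most doubling growth. Within this class we find all penalties for which an optimal plan exists whenever the problem without ambiguity satisfies the Kramkov–Schachermayer conditions. Either all terms have bounded domain, or the drift term is at most quadratic and every jump can be switched off at finite cost. The second case contains relative entropy, and there the Kramkov–Schachermayer conditions are not even needed. For every other penalty of the class, existence fails for power utility in some complete market. Without additivity, it can fail under arbitrarily small ambiguity about two intensities.

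**Key words:** Robust maximization problem, model uncertainty, time-consistent penalty, asymptotic elasticity, relative entropy, multiple priors, jump model.

## 1. Introduction

The existence question for Merton's problem [16] was answered by Kramkov and Schachermayer [14, 15]. In an arbitrage-free semimartingale market, an optimal strategy exists if the value is finite and the asymptotic elasticity of the utility is less than one. Under model uncertainty the problem becomes

$$
\sup_{(c,\psi)}\ \inf_{\mathbb Q}\ \big\{\mathbb E^{\mathbb Q}[\mathcal U(c,\psi)]+\alpha(\mathbb Q)\big\},
$$

where $\mathcal U$ is the discounted utility of consumption $c$ and terminal wealth $\psi$, and $\alpha$ penalizes deviations from a reference model $\mathbb P$.

Two specifications are classical. Chen and Epstein [5] confine the drift to a bounded set. Anderson, Hansen and Sargent [1] and Hansen et al. [10] penalize by discounted relative entropy. The entropic criterion was described by a backward stochastic differential equation (BSDE) by Bordigoni, Matoussi and Schweizer [3], and in the presence of jumps by Jeanblanc, Matoussi and Ngoupeyou [12]. The latter paper also treats the maximization, for one pricing measure and for plans whose utility has all exponential moments. Kaakaï, Matoussi and Tamtalini [13] solved the inner minimization for general time-consistent penalties which dominate the entropy.

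For the outer maximization, the general results come from duality; see Schied [19] for penalized criteria. The standard hypothesis is that the classical problem is well posed under *every* equivalent prior. It appears as condition (2.10) of Schied and Wu [20], and in Backhoff and Fontbona [2] and Owari [18]. This hypothesis cannot be checked on the reference model. For the entropic penalty and the utility $x^\gamma$ it already fails in the Black–Scholes market, because a density of finite entropy need not have any moment of order greater than one. Nutz [17, Example 2.3] showed, in one period and with non-equivalent priors, that such a hypothesis cannot simply be deleted.

In this paper we ask which penalties never destroy existence. We work with the additive penalties of Assumption A2 below, and with constant reference intensities for the negative results. Theorem 1 shows that there are exactly two such families, which extend the two classical specifications:

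- **(B)** the drift and the intensity multipliers are confined to bounded sets;
- **(E)** every drift is available at a cost which is at most quadratic, and each intensity can be set to zero at finite cost.

Existence thus holds for the penalty $|q|^2$ and for the constraint $|q|\le1$, but fails for $|q|^r$ whenever $2<r<\infty$. It also fails for an agent who has entropic doubts about the drift and trusts the intensities, or the reverse. Under (E), the value is finite and attained in every market with no unbounded profit with bounded risk, with no elasticity or moment condition.

Jumps create a further obstruction. If the total jump intensity is known but its division between the counting processes is not, existence fails in some complete market, however small the ambiguity (Theorem 3).

The positive results rest on two estimates for the robust criterion, Propositions 1 and 2. We combine them with the usual Komlós argument and the uniform integrability argument of [15]. The counterexamples use a process which is a true martingale under one measure and a strict local martingale under an equivalent one, as in Delbaen and Schachermayer [8]. As in [17], the investor can neutralize the second measure at arbitrarily small cost, but not for free. The Brownian scaling in the Appendix is related to that of Delbaen, Hu and Bao [6], who found quadratic growth to be critical for the inner problem.

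Section 2 gives the model and the main theorem. Section 3 proves the two estimates, and Section 4 derives existence. Section 5 treats power utility and contains the counterexamples. A technical construction is postponed to Section 6.

## 2. The Model and the Robust Control Problem

Let $(\Omega,\mathcal G,\mathbb G,\mathbb P)$ satisfy the usual conditions, with finite horizon $T$ and $\mathcal G_0$ trivial. We write $\mathbb E=\mathbb E^{\mathbb P}$. The constant $C$ may change from line to line.

**Assumption A1.**

1. $W$ is a $p$-dimensional $\mathbb G$-Brownian motion. $H^1,\dots,H^d$ are counting processes without common jumps, with predictable intensities $\lambda^i\ge0$. Either $p$ or $d$ may be zero.
2. The process $\Lambda_t=\sum_i\int_0^t\lambda^i_s\,ds$ is bounded by a constant $\bar\Lambda$.
3. Every local martingale null at zero is a sum of stochastic integrals with respect to $W$ and the processes $N^i=H^i-\int\lambda^i\,dt$.

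This covers Brownian–Poisson filtrations, and the default filtrations of [12, Example 1] with bounded cumulative intensities.

### 2.1 Models and penalties

The density process of a probability $\mathbb Q\ll\mathbb P$ satisfies

$$
dZ_t=Z_{t-}\Big(q_t\cdot dW_t+\sum_i(\ell^i_t-1)\,dN^i_t\Big)
$$

for predictable processes $q$ and $\ell^i\ge0$, which we call its *characteristics*. Under $\mathbb Q$, the representation property holds with respect to $W^{\mathbb Q}=W-\int q\,dt$ and $N^{\mathbb Q,i}=H^i-\int\lambda^i\ell^i\,dt$ [11, Theorem III.5.24]. Conversely, any bounded characteristics define a probability.

Let $S_t=\exp(-\int_0^t\delta_s\,ds)$, where $\delta\ge0$ is bounded and progressively measurable. The penalty is

$$
\alpha(\mathbb Q)=\mathbb E^{\mathbb Q}\Big[\int_0^TS_t\,h(q_t,\ell_t)\,dt\Big],
\qquad h(q,\ell)=h_0(q)+\sum_{i=1}^d\lambda^i_t\,h_i(\ell^i).
\tag{1}
$$

**Assumption A2.**

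1. $h_0:\mathbb R^p\to[0,\infty]$ and $h_i:[0,\infty)\to[0,\infty]$ are convex and lower semicontinuous, with $h_0(0)=h_i(1)=0$.
2. $h_0(q)\ge\epsilon|q|^2-C$ for some $\epsilon>0$.
3. For $i\ge1$, the domain $\{h_i<\infty\}$ is closed. If it is unbounded, then $h_i(2\ell)\le C(1+h_i(\ell))$ for $\ell\ge1$.

A *model* is a probability $\mathbb Q\ll\mathbb P$ with $\alpha(\mathbb Q)<\infty$. We choose its characteristics with values in the domains of $h_0,\dots,h_d$. A *claim* is a finite $\mathcal G_T$-measurable random variable which is bounded below. For a claim $\xi$, set

$$
\Phi(\xi)=\inf_{\mathbb Q}\big\{\mathbb E^{\mathbb Q}[\xi]+\alpha(\mathbb Q)\big\},
$$

where $\mathbb Q$ runs over all models. The map $\Phi$ is increasing and concave, and it commutes with the addition of constants. Also $\Phi(0)=0$ and $\Phi(\xi)\le\mathbb E[\xi]$.

**Definition 1.** The penalty satisfies

- **(B)** if $h_0,h_1,\dots,h_d$ all have bounded domains;
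- **(E)** if $h_0(q)\le C(1+|q|^2)$ for all $q$, and $h_i(0)<\infty$ for all $i\ge1$.

**Example 1.** The discounted entropy of [12] corresponds to $h_0(q)=\beta|q|^2/2$ and $h_i(\ell)=\beta(\ell\ln\ell-\ell+1)$. It satisfies A2 and (E), and so do the variants $h_i(\ell)=(\ell-1)^2$ and $h_i(\ell)=(\sqrt\ell-1)^2$. The $\kappa$-ignorance model of [5], combined with a compact interval for each $\ell^i$, satisfies A2 and (B).

### 2.2 The robust maximization problem

A *market* is a nonempty set $\mathcal Z$ of strictly positive càdlàg supermartingales starting at $1$. For $x>0$, the set $\mathcal A(x)$ consists of the *plans* $\pi=(c,\psi)$, with $c\ge0$ optional and $\psi\ge0$ $\mathcal G_T$-measurable, such that

$$
\mathbb E\Big[\int_0^T\widetilde Z_tc_t\,dt+\widetilde Z_T\psi\Big]\le x
\qquad\text{for all }\widetilde Z\in\mathcal Z .
$$

In a semimartingale market with no unbounded profit with bounded risk, the plans which can be financed from $x$ are exactly of this form, with $\mathcal Z$ the set of local martingale deflators [4, Proposition 2.1 and Lemma 3.1]. The market is *complete* if $\mathcal Z$ consists of the density process of one probability $\widetilde{\mathbb P}\sim\mathbb P$. Such a market is realized by trading $W^{\widetilde{\mathbb P}}$ and the $N^{\widetilde{\mathbb P},i}$.

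**Assumption A3.** The utilities $U,\bar U:(0,\infty)\to\mathbb R$ are nondecreasing, concave and $C^1$, with $U'(\infty)=\bar U'(\infty)=0$. They are extended to $0$ by their limits. The choice $U\equiv0$ is allowed.

We set

$$
\mathcal U(\pi)=\int_0^TS_tU(c_t)\,dt+S_T\bar U(\psi),\qquad
V(\pi)=\inf_{\varepsilon>0}\Phi\big(\mathcal U(\pi+\varepsilon)\big),\qquad
u(x)=\sup_{\pi\in\mathcal A(x)}V(\pi),
$$

where $\pi+\varepsilon=(c+\varepsilon,\psi+\varepsilon)$. The limit in $\varepsilon$ only fixes the convention $\infty-\infty=+\infty$ in expected utilities. If the utilities are bounded below, then $V(\pi)=\Phi(\mathcal U(\pi))$. We write $u_{\mathbb P}(x)$ for the value obtained when $\Phi$ is replaced by $\mathbb E$.

**Definition 2.** Condition **(AE)** holds if each of $U,\bar U$ is either bounded above or satisfies $\limsup_{y\to\infty}yU'(y)/U(y)<1$. The classical problem is *well posed* at $x$ if (AE) holds and $u_{\mathbb P}(x)<\infty$.

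**Theorem 1.** *Assume A1 and A2, with constant intensities $\lambda^i>0$. Fix $\gamma\in(0,1)$. The following are equivalent.*

*(a) For every discount rate, market, pair of utilities satisfying A3, and $x>0$ at which the classical problem is well posed, $u(x)$ is attained.*

*(b) The same holds for $\delta=0$, $U=0$, $\bar U(y)=y^\gamma$ and complete markets.*

*(c) The penalty satisfies (B) or (E).*

*Moreover, under (E), $u(x)$ is finite and attained whether or not the classical problem is well posed. If (E) fails, there is a complete market in which $u\equiv\infty$ for the data in (b).*

The proof is completed in Section 5.2.

**Remark 1.** Theorem 1 does not cover intensity penalties which blow up at an endpoint of their domain, such as the reverse entropy $\ell-1-\ln\ell$, or those which grow faster than A2 allows. It does not classify non-additive penalties. Theorem 3 shows that the answer is different for them.

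## 3. Properties of the Robust Criterion

In this section and the next, A1 and A2 hold and the intensities may be random.

### 3.1 Penalties with bounded domain

Under (B) the densities of models are still unbounded, so continuity of $\Phi$ on $L^1_+(\mathbb P)$ is not evident.

**Proposition 1.** *Under (B), there is a constant $C$ such that, for all nonnegative $\xi,\eta\in L^1(\mathbb P)$,*

$$
\sqrt{\Phi(\xi+\eta)}\le\sqrt{\Phi(\xi)}+C\sqrt{\mathbb E[\eta]}.
\tag{2}
$$

**Proof.** Given a model $\mathbb Q$, we construct a new model which follows either $\mathbb Q$ or $\mathbb P$, separately for each source of noise.

*Step 1: reductions.* We may suppose that $\xi$ and $\eta$ are bounded away from zero. We may also restrict the infimum defining $\Phi(\xi)$ to $\mathbb Q\sim\mathbb P$. Indeed, $(1-\varepsilon)\mathbb Q+\varepsilon\mathbb P$ has characteristics $\vartheta(q,\ell)+(1-\vartheta)(0,\mathbf 1)$, where

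$$
\vartheta=\frac{(1-\varepsilon)Z_-}{(1-\varepsilon)Z_-+\varepsilon}.
$$

By convexity its penalty is at most $(1-\varepsilon)\alpha(\mathbb Q)$, and $\mathbb E[\xi]<\infty$.

Fix a model $\mathbb Q\sim\mathbb P$ with $\mathbb E^{\mathbb Q}[\xi]<\infty$. Let $\kappa\ge1$ bound all the domains, and define

$$
R_t=\mathbb E^{\mathbb Q}\Big[\xi+\int_t^TS_sh(q_s,\ell_s)\,ds\,\Big|\,\mathcal G_t\Big],\qquad
M_t=e^{\bar\Lambda-\Lambda_t}\,\mathbb E[\eta\mid\mathcal G_t].
$$

There are predictable processes $a,b$ and $r^i,s^i\ge0$ such that

$$
\begin{aligned}
dR&=-Sh(q,\ell)\,dt+R_-\Big(a\cdot(dW-q\,dt)+\sum_i(r^i-1)(dH^i-\lambda^i\ell^i\,dt)\Big),\\
dM&=M_-\Big(b\cdot dW+\sum_i(s^i-1)\,dH^i-\sum_i\lambda^is^i\,dt\Big).
\end{aligned}
$$

*Step 2: a test process.* Put $k_t=4\kappa\exp\big(2\kappa^2(T-t)+4\kappa^2(\bar\Lambda-\Lambda_t)\big)$ and

$$
G=\sqrt{RM},\qquad F_1=R+\tfrac k2G,\qquad F_2=M+\tfrac k2G,\qquad F=F_1+F_2 .
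$$

Note that $F_1\le kG$ when $R\le M$, and $F_2\le kG$ when $M\le R$. Write $\tau_i=|\sqrt{r^i}-\sqrt{s^i}|$. By Itô's formula, the drift of $F$ under characteristics $(q',\ell')$ is

$$
-\frac{F_1}{R}\,Sh(q,\ell)+\dot kG+d_0(q')+\sum_i\lambda^id_i(\ell'^i),
\tag{3}
$$

where all processes are evaluated at left limits and

$$
\begin{aligned}
d_0(q')&=F_1\,a\cdot(q'-q)+F_2\,b\cdot q'-\tfrac k8G|a-b|^2,\\
d_i(l)&=(l-\ell^i)F_1(r^i-1)+(l-1)F_2(s^i-1)-F_2-l\tfrac k2G\tau_i^2 .
\end{aligned}
$$

*Step 3: choice of the characteristics.* Since $F_1F_2/F\le\min(F_1,F_2)\le kG$,

$$
\frac{F_1}Fd_0(q)+\frac{F_2}Fd_0(0)\le kG\Big(\kappa|a-b|-\frac{|a-b|^2}8\Big)\le2\kappa^2kG .
$$

Choose $q'\in\{q,0\}$ with $d_0(q')\le2\kappa^2kG$. For each $i$, omitting the index, distinguish three cases.

- If $\ell\le1$ or $s\le1$, take $\ell'=\ell$. Then $(\ell-1)(s-1)\le1$, so $d(\ell')\le0$.
- If $\ell>1$ and $s>1$, and either $r\ge1$ or $R\le M$, take $\ell'=1$. Then $d(\ell')\le\kappa F_1(1-r)^+\le\kappa kG$.
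- If $\ell>1$, $r<1<s$ and $M<R$, take $\ell'=\ell$. Here $s-1\le\tau^2+2\tau$ and $M\le G$. Since $k\ge4\kappa$,

$$
d(\ell')\le\Big((\ell-1)M-\tfrac k2G\Big)\tau^2+2\kappa F_2\tau
\le kG\Big(2\kappa\tau-\frac{\tau^2}4\Big)\le4\kappa^2kG .
$$

The pair $(q',\ell')$ is predictable and bounded, so it defines a probability $\mathbb Q'\ll\mathbb P$. The additive form (1) gives $h(q',\ell')\le h(q,\ell)$. Since $F_1\ge R$, the choice of $k$ shows that (3) is at most $-Sh(q',\ell')$. The jump compensators are finite because $\ell'^i\le\ell^i\le\kappa$.

Hence $F+\int Sh(q',\ell')\,dt$ is a nonnegative local $\mathbb Q'$-supermartingale. As $F_T\ge\xi+\eta$,

$$
\Phi(\xi+\eta)\le R_0+M_0+k_0\sqrt{R_0M_0}\le\big(\sqrt{R_0}+k_0\sqrt{M_0}\big)^2 .
$$

Taking the infimum over $\mathbb Q$ gives (2). $\square$

### 3.2 Penalties of entropic type

Under (E), a rare event can be removed from any model at a small cost. Simple conditioning is not enough, because it may push an intensity out of its domain.

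**Proposition 2.** *Assume (E). Let $\mathbb Q$ be a model and let $\mathbb Q(B_n)\to0$. For large $n$ there are models $\mathbb Q_n\ll\mathbb Q$ and constants $C_n\to1$ such that*

$$
\mathbb Q_n(B_n)=0,\qquad \frac{d\mathbb Q_n}{d\mathbb Q}\le C_n,\qquad
\limsup_n\alpha(\mathbb Q_n)\le\alpha(\mathbb Q).
$$

**Proof.** Let $I$ be the set of indices $i\ge1$ for which $h_i$ has bounded domain, and let $\kappa$ bound these domains. Convexity gives $h_i(m\ell)\le h_i(0)+h_i(\ell)$ for $0\le m\le1$. Together with the doubling condition, this yields an exponent $r\ge2$ such that

$$
h_i(m\ell)\le C(1\vee m)^r\big(1+h_i(\ell)\big)\qquad\text{if }i\notin I\text{ or }m\le1 .
\tag{4}
$$

*Step 1: construction.* We work under $\mathbb Q$ and omit the index $n$. Let

$$
X_t=e^{\kappa(\bar\Lambda-\Lambda_t)}\,\mathbb Q(B\mid\mathcal G_t),\qquad \sigma=1-X .
$$

Then

$$
dX=-\kappa X\,d\Lambda+a\cdot dW^{\mathbb Q}+\sum_ib^i\,dN^{\mathbb Q,i},\qquad b^i\ge-X_- .
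$$

For large $n$ we have $\sigma_0>1/2$, and $\sigma_T\le0$ on $B$. For $j\ge2$, let $\zeta_j=\inf\{t:\sigma_t\le1/j\}\wedge T$. On $\bigcup_j[0,\zeta_j]$ define

$$
\theta=-\frac{ra}{\sigma_-},\qquad m^i=\Big(1-\frac{r\hat b^i}{\sigma_-}\Big)^+,\qquad
\hat b^i=\begin{cases}(b^i)^+,&i\in I,\\ b^i,&i\notin I.\end{cases}
$$

Elsewhere put $\theta=0$ and $m^i=1$. On $\bigcup_j[0,\zeta_j]$ we have $1\vee m^i\le r/\sigma_-$. For $i\in I$ we have $m^i\le1$.

On each $[0,\zeta_j]$, let $\rho$ be the stochastic exponential of $\int\theta\cdot dW^{\mathbb Q}+\sum_i\int(m^i-1)\,dN^{\mathbb Q,i}$. We claim that

$$
0\le\rho\le(\sigma^+/\sigma_0)^r .
\tag{5}
$$

As long as $\sigma>0$,

$$
\begin{aligned}
\ln\rho&=\int\theta\cdot dW^{\mathbb Q}-\frac12\int|\theta|^2dt+\sum_i\int\ln m^i\,dH^i+\sum_i\int\lambda^i\ell^i(1-m^i)\,dt,\\
r\ln\frac\sigma{\sigma_0}&=\int\theta\cdot dW^{\mathbb Q}-\frac1{2r}\int|\theta|^2dt+\sum_i\int r\ln\Big(1-\frac{b^i}{\sigma_-}\Big)dH^i+\sum_i\int\lambda^i\,\frac{r(\ell^ib^i+\kappa X)}{\sigma}\,dt .
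\end{aligned}
$$

Each term of the first line is at most the corresponding term of the second. For the jumps this is Bernoulli's inequality. For the last terms, use $1-m^i\le r\hat b^i/\sigma_-$ and $\ell^i\hat b^i\le\ell^ib^i+\kappa X_-$. If $\sigma$ jumps to a nonpositive value, the corresponding $m^i$ is zero and $\rho$ jumps to zero. This proves (5).

Thus $(\rho_{\zeta_j})_j$ is a bounded martingale. Its limit has mean one, is at most $C_n:=\sigma_0^{-r}$, and vanishes on $\{\inf_t\sigma_t\le0\}\supset B$. Take this limit as $d\mathbb Q_n/d\mathbb Q$. The density process is $\rho$, extended by zero. The characteristics of $\mathbb Q_n$ are $(q+\theta,m\ell)$, where $m\ell=(m^i\ell^i)_i$.

*Step 2: the penalty.* We have $\alpha(\mathbb Q_n)=\mathbb E^{\mathbb Q}\int_0^TS\rho\,h(q+\theta,m\ell)\,dt$. By (E) and A2,

$$
h_0(q+\theta)\le C\big(1+h_0(q)+|\theta|^2\big).
$$

Using (4), (5), $r\ge2$ and $\sigma\le1$, we obtain

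$$
\rho\,h(q+\theta,m\ell)\le C\Big(1+\sum_i\lambda^i+h(q,\ell)+|a|^2\Big).
\tag{6}
$$

As $n\to\infty$, Doob's inequality gives $\sup_tX_t\to0$ in probability, and the Itô isometry gives

$$
\mathbb E^{\mathbb Q}\int_0^T\Big(|a|^2+\sum_i\lambda^i\ell^i(b^i)^2\Big)dt\le C\,\mathbb Q(B_n)\to0 .
$$

So the right side of (6) is uniformly integrable for $dt\otimes\mathbb Q$. Moreover $\theta\to0$, and $m^i\ell^i\to\ell^i$ on $\{\lambda^i>0\}$, in measure.

The function $h_0$ is continuous. Each $h_i$ is continuous on its domain, being convex and lower semicontinuous on an interval. Since $\rho\le C_n\to1$, the positive part of $\rho\,h(q+\theta,m\ell)-h(q,\ell)$ tends to zero in measure, and hence in $L^1$. $\square$

**Corollary 1.** *Assume (E). If $\xi_n,\xi$ are claims and $(\xi_n-\xi)^+\to0$ in probability, then $\limsup_n\Phi(\xi_n)\le\Phi(\xi)$. Moreover, $\Phi$ is bounded above on every set of claims which is bounded in probability.*

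**Proof.** We may take $\xi\ge0$. For a model $\mathbb Q$, apply Proposition 2 to $B_n=\{\xi_n>\xi+\varepsilon\}$. It gives

$$
\Phi(\xi_n)\le C_n\mathbb E^{\mathbb Q}[\xi+\varepsilon]+\alpha(\mathbb Q_n),
$$

and the first assertion follows.

Now suppose that $(\xi_n)$ is bounded in probability and $\Phi(\xi_n)\ge n+1$. Then $(\xi_n-n)^+\to0$ in probability while $\Phi(\xi_n-n)\ge1>\Phi(0)$, a contradiction. $\square$

## 4. The Maximization Problem

In this section A3 holds. Fix $x>0$ and put $a=x/(2T+2)$, so that $\pi/2+a\in\mathcal A(x)$ whenever $\pi\in\mathcal A(x)$. The following lemma adapts an argument of [15].

**Lemma 1.** *Assume (AE). Let $\mathbb P'\sim\mathbb P$ satisfy $\sup_{\pi\in\mathcal A(x)}\mathbb E^{\mathbb P'}[\mathcal U(\pi/2+a)]<\infty$. Then, for each $\varepsilon>0$, the family $\{\mathcal U(\pi+\varepsilon):\pi\in\mathcal A(x)\}$ is uniformly integrable under $\mathbb P'$.*

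**Proof.** Integrating the inequality in (AE) gives $\nu\in(0,1)$ such that

$$
U^+(ny)\le n^\nu\big(U^+(y)+C\big),\qquad n\ge1,\ y\ge0,
$$

and likewise for $\bar U$. Let

$$
\Gamma(\pi)=\int_0^TU^+(c_t/2+a)\,dt+\bar U^+(\psi/2+a).
$$

Since $S$ is bounded away from zero, $\Gamma$ is bounded in $L^1(\mathbb P')$ on $\mathcal A(x)$. Also $|\mathcal U(\pi+\varepsilon)|\le C(1+\Gamma(\pi))$.

For plans $\pi^1,\dots,\pi^n\in\mathcal A(x)$ with average $\bar\pi$,

$$
\mathbb E^{\mathbb P'}\Big[\max_{j\le n}\Gamma(\pi^j)\Big]\le\mathbb E^{\mathbb P'}[\Gamma(n\bar\pi)]\le Cn^\nu .
$$

If the variables $\Gamma(\pi)$ were not uniformly integrable, there would be plans $\pi^j$ and disjoint events $A_j$ with $\inf_j\mathbb E^{\mathbb P'}[\Gamma(\pi^j)\mathbf 1_{A_j}]>0$. The left side would then grow linearly in $n$. $\square$

**Theorem 2.** *Assume A1–A3. In any market, $u(x)$ is finite and attained in each of the following cases:*

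*(i) the penalty satisfies (E);*

*(ii) the penalty satisfies (B), and the classical problem is well posed at $x$.*

**Proof.** *Step 1: the value is finite.* A constant plan shows that $u(x)>-\infty$. Put $|\pi|=\int_0^Tc_t\,dt+\psi$. For $\widetilde Z\in\mathcal Z$ we have $\inf_t\widetilde Z_t>0$ a.s. and $\mathbb E[|\pi|\inf_t\widetilde Z_t]\le x$. Hence $|\pi|$ is bounded in probability on $\mathcal A(x)$, and so is $\mathcal U(\pi+1)$. In case (i), Corollary 1 gives $u(x)<\infty$. In case (ii), $u(x)\le u_{\mathbb P}(x)<\infty$.

*Step 2: a candidate.* Every sequence of nonnegative measurable functions has forward convex combinations which converge almost everywhere [7, Lemma A1.1]. Since $V$ is concave, there is a maximizing sequence $\pi^n$ converging almost everywhere to some $\pi$. Fatou's lemma gives $\pi\in\mathcal A(x)$.

*Step 3: optimality.* Fix $\varepsilon>0$, and let $\xi_n=\mathcal U(\pi^n+\varepsilon)$ and $\xi=\mathcal U(\pi+\varepsilon)$. For every $K>0$, concavity gives

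$$
\xi_n\le\mathcal U\big((\pi^n\wedge K)+\varepsilon\big)+\big(U'(K)\vee\bar U'(K)\big)|\pi^n| .
$$

The first term converges a.s. to a limit not exceeding $\xi$. The second tends to zero in probability as $K\to\infty$, uniformly in $n$. Hence $(\xi_n-\xi)^+\to0$ in probability.

In case (i), Corollary 1 gives $\limsup_n\Phi(\xi_n)\le\Phi(\xi)$. In case (ii), Lemma 1 shows that $\xi\in L^1(\mathbb P)$ and $(\xi_n-\xi)^+\to0$ in $L^1(\mathbb P)$, so Proposition 1 gives the same inequality. Thus $u(x)\le\Phi(\mathcal U(\pi+\varepsilon))$ for every $\varepsilon>0$, and $\pi$ is optimal. $\square$

For the multiple priors of Chen and Epstein, finiteness of the robust value is enough.

**Corollary 2.** *Assume A1–A3, (AE) and (B). Suppose that $h_0,\dots,h_d$ take only the values $0$ and $\infty$, and that $h_i(0)=\infty$ for $i\ge1$. If $u(x)<\infty$, then $u(x)$ is attained.*

**Proof.** All models are equivalent to $\mathbb P$, and their densities form a convex bounded subset of $L^2$. This set is closed, since $L^2$-convergence of densities implies almost everywhere convergence of their stochastic integrands along a subsequence. It is therefore weakly compact.

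Let $\mathcal A_b$ be the set of plans in $\mathcal A(x)$ which are bounded and bounded away from zero. The map $(Z_T,\pi)\mapsto\mathbb E[Z_T\mathcal U(\pi)]$ is linear and weakly continuous in $Z_T$, and concave in $\pi\in\mathcal A_b$. Fan's minimax theorem [9] gives a model $\mathbb Q^0$ with

$$
\sup_{\pi\in\mathcal A_b}\mathbb E^{\mathbb Q^0}[\mathcal U(\pi)]\le u(x).
$$

By monotone convergence, Lemma 1 applies with $\mathbb P'=\mathbb Q^0$.

Proposition 1 also holds with $\mathbb Q^0$ as the reference measure. Indeed, A1 holds under $\mathbb Q^0$, and the relative characteristics $(q-q^0,\ell^i/\ell^{0,i})$ of all models are uniformly bounded. Mixing a model with $\mathbb Q^0$, or switching some of its characteristics to those of $\mathbb Q^0$, again gives a model of zero penalty. Steps 2 and 3 above now apply. $\square$

## 5. Power Case

Throughout this section the intensities are positive constants, $\delta=0$, $U=0$ and $\bar U(y)=y^\gamma$ with $0<\gamma<1$. We put $s=1/(1-\gamma)$.

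### 5.1 A criterion for non-existence

The next lemma holds for any family of models and any penalty $\alpha\ge0$.

**Lemma 2.** *Let $\mathbb Q^*\sim\mathbb P$ be a model, with density $Z^*_T$ and expectation $\mathbb E^*$. Let $\xi\ge1$ and $\xi_n\ge0$ be claims, with $y_0:=\mathbb E^*[\xi]+\alpha(\mathbb Q^*)<\infty$. Suppose that*

1. *$\Phi(\xi)<y_0\le\Phi(\xi_n)$ for all $n$;*
2. *$\limsup_n\mathbb E^*[\xi^{1-1/\gamma}\xi_n^{1/\gamma}]\le\mathbb E^*[\xi]$;*
3. *$\mathbb E^*[\xi\,(Z^*_T)^{-s}]<\infty$.*

*Consider the complete market in which $d\widetilde{\mathbb P}/d\mathbb Q^*$ is proportional to $\xi^{1-1/\gamma}$, and let $x=\mathbb E^{\widetilde{\mathbb P}}[\xi^{1/\gamma}]$. Then the classical problem is well posed at $x$, $u(x)=y_0$, and $u(x)$ is not attained.*

**Proof.** The variable $\xi^{1-1/\gamma}$ takes values in $(0,1]$, so $\widetilde{\mathbb P}$ is well defined. Hölder's inequality gives

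$$
u_{\mathbb P}(x)\le x^\gamma\,\mathbb E[\widetilde Z_T^{1-s}]^{1-\gamma}.
$$

The last expectation is a multiple of the one in condition 3, so it is finite.

The budget constraint reads $\mathbb E^*[\xi^{1-1/\gamma}\psi]\le\mathbb E^*[\xi]$. Put $\psi^*=\xi^{1/\gamma}$. By concavity,

$$
\psi^\gamma\le\xi+\gamma\,\xi^{1-1/\gamma}(\psi-\psi^*),
$$

with equality only where $\psi=\psi^*$. Thus every affordable $\psi\ne\psi^*$ satisfies $\Phi(\psi^\gamma)\le\mathbb E^*[\psi^\gamma]+\alpha(\mathbb Q^*)<y_0$. For $\psi^*$ itself the value is $\Phi(\xi)<y_0$.

By condition 2, there are $\vartheta_n\le1$ with $\vartheta_n\to1$ such that $(\vartheta_n\xi_n)^{1/\gamma}$ is affordable. Since $\alpha\ge0$, its value is $\Phi(\vartheta_n\xi_n)\ge\vartheta_ny_0$. Hence $u(x)=y_0$. $\square$

### 5.2 Necessity of (B) or (E)

When (E) fails, there are short lotteries with a large prize which remain almost fair under the worst model. The following lemma is proved in the Appendix.

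**Lemma 3.** *Assume A2, and suppose that (E) fails. There is a constant $K\ge1$ with the following property. Let $0\le t<t'\le T$ and $0<m<y$. For every sufficiently large $y'$, there are an adapted process $Y$ and a model $\mathbb Q^*\sim\mathbb P$ with bounded characteristics such that:*

1. *$Y$ takes values in $[m,y']$, equals $y$ up to time $t$, and is constant after $t'$. The characteristics of $\mathbb Q^*$ equal $(0,\mathbf 1)$ outside $(t,t']$. Both depend only on the increments of $(W,H)$ in $(t,t']$.*
2. *$Y+\int h(q,\ell)\,dv$ is a submartingale under every model with characteristics $(q,\ell)$, and a martingale for the model $\mathbb Q^*$.*
3. *$y'\,\mathbb Q^*(Y_{t'}=y')\ge y-2m$.*
4. *$\mathbb E^*[Y_{t'}(Z^*_T)^{-s}]\le Ky$ and $\mathbb P(Y_{t'}>m)\le Ky/y'$.*

We call this a *lottery* with stake $y$, floor $m$ and prize $y'$. It is *won* if $Y_{t'}=y'$.

**Proof of Theorem 1.** Theorem 2 gives (c)$\Rightarrow$(a) and the assertion under (E). The implication (a)$\Rightarrow$(b) is immediate.

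Suppose that (E) fails. Take lotteries $Y^n$ on $(0,T]$ with floor $1$, stake $n+1$ and $\mathbb P(Y^n_T>1)\le2^{-n}$. Then $\xi=\sup_nY^n_T$ is finite a.s., and $\Phi(\xi)=\infty$ by property 2. If $d\widetilde{\mathbb P}/d\mathbb P$ is proportional to $\xi^{-1/\gamma}$, a positive multiple of $\xi^{1/\gamma}$ is affordable for every $x$. So $u\equiv\infty$ in this market.

It remains to show that (b) fails when both (B) and (E) fail. We verify the conditions of Lemma 2.

*Step 1: the stages.* Set

$$
t_n=T(1-2^{-n}),\qquad \varepsilon_n=2^{-n-3},\qquad
\beta_n=\min\big\{1/(2K),\ \varepsilon_{n+1}^{1/\gamma}\big\},\qquad y_0=16 .
$$

Stage $n\ge1$ is the interval $(t_{n-1},t_n]$, divided into two halves.

Since (B) fails, there is an event $L_n$, depending only on the increments in the second half, with the following properties. First, $\mathbb P(L_n)\le\beta_n$. Second, suitable constant characteristics on that half give $L_n$ probability at least $1-\varepsilon_n$, at a finite cost $k_n$.

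To see this, suppose first that $h_0$ has unbounded domain. Require the increment of $W$ in the direction $q/|q|$ to exceed a large level, and then take $q$ large in the domain. If instead some $h_i$ has unbounded domain, require a large number of jumps of $H^i$, and then take $\ell^i$ large.

Choose inductively $y_n\ge\max(2y_{n-1},k_n/\varepsilon_n)$ so large that Lemma 3 provides a lottery on the first half of stage $n$, with stake $y_{n-1}$, floor $m_n=\varepsilon_ny_{n-1}$ and prize $y_n$. The floors are nondecreasing and $m_1=1$. Let $w_n$ be the probability of winning this lottery under its own model. Properties 2 and 3 give

$$
(1-2\varepsilon_n)y_{n-1}\le w_ny_n\le y_{n-1}.
\tag{7}
$$

*Step 2: the claim.* Let $A_0=\Omega$ and $Y_0=y_0$. On $A_{n-1}$, let $Y$ follow the $n$-th lottery during stage $n$, and put

$$
A_n=A_{n-1}\cap\{\text{the $n$-th lottery is won}\}\cap L_n .
$$

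Outside $A_n$, keep $Y$ constant after $t_n$. Since $\mathbb P(A_n)\to0$, the process $Y$ is eventually constant a.s. Let $\xi$ be its final value and let $\xi_n=Y_{t_n}$. Then $\xi\ge1$, and

$$
\xi_n=\xi\ \text{ outside }A_n,\qquad
\xi_n=y_n\ \text{ and }\ \xi\ge\varepsilon_{n+1}y_n\ \text{ on }A_n .
\tag{8}
$$

Property 2, applied stage by stage, gives $\Phi(\xi_n)\ge y_0$.

*Step 3: two models.* Let $\mathbb Q^*$ use the characteristics of each lottery while it is being played, and $(0,\mathbf 1)$ at all other times. Let $\mathbb Q'$ do the same, except that after a win at stage $n$ it uses the characteristics which favour $L_n$ during the second half.

These prescriptions define probabilities on each $\mathcal G_{t_n}$. By (7),

$$
y_n\mathbb Q'(A_n)\le y_0,\qquad y_n\mathbb Q^*(A_n)\le\beta_ny_0 .
\tag{9}
$$

Both density processes are positive, and are constant after $t_n$ outside $A_n$. The probabilities in (9) tend to zero, so no mass is lost at $T$. Hence $\mathbb Q^*$ and $\mathbb Q'$ are probabilities on $\mathcal G_T$ equivalent to $\mathbb P$.

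Under $\mathbb Q^*$, the martingale property gives

$$
\mathbb E^*\Big[\xi\mathbf 1_{A_n^c}+\int_0^{t_n}h(q^*,\ell^*)\,dt\Big]=y_0-y_n\mathbb Q^*(A_n).
$$

Letting $n\to\infty$, we obtain $\mathbb E^*[\xi]+\alpha(\mathbb Q^*)=y_0$.

Now consider stage $n$ under $\mathbb Q'$, conditionally on $A_{n-1}$. The expected penalty during the lottery, plus the expected payoff from a lost lottery, equals $y_{n-1}-w_ny_n\le2\varepsilon_ny_{n-1}$. After a win, the second half costs $k_n\le\varepsilon_ny_n$, and the process stops with payoff $y_n$ with probability at most $\varepsilon_n$. These two terms contribute at most $2\varepsilon_nw_ny_n\le2\varepsilon_ny_{n-1}$. Summing over the stages,

$$
\Phi(\xi)\le\mathbb E^{\mathbb Q'}[\xi]+\alpha(\mathbb Q')
\le\sum_{n\ge1}4\varepsilon_ny_{n-1}\mathbb Q'(A_{n-1})\le\frac{y_0}2 .
$$

This completes condition 1.

*Step 4: the remaining conditions.* By (8) and (9),

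$$
\mathbb E^*[\xi^{1-1/\gamma}\xi_n^{1/\gamma}]
\le\mathbb E^*[\xi]+\varepsilon_{n+1}^{1-1/\gamma}y_n\mathbb Q^*(A_n)
\le\mathbb E^*[\xi]+\varepsilon_{n+1}y_0,
$$

which gives condition 2.

Let $e_n=\mathbb E^*[\mathbf 1_{A_n}y_n(Z^*_{t_n})^{-s}]$. Property 4 gives

$$
\mathbb E^*[\mathbf 1_{A_{n-1}}\xi_n(Z^*_{t_n})^{-s}]\le Ke_{n-1}.
$$

During the second half of stage $n$, the processes $Y$ and $Z^*$ are constant. Under $\mathbb Q^*$, the event $L_n$ is independent of the preceding history and has probability at most $\beta_n$. Hence $e_n\le\beta_nKe_{n-1}\le e_{n-1}/2$. Decomposing over the events $A_{n-1}\setminus A_n$, we obtain

$$
\mathbb E^*[\xi(Z^*_T)^{-s}]\le K\sum_{n\ge0}e_n<\infty .
$$

Lemma 2 now shows that (b) fails. $\square$

**Remark 2.** In this example, $Y$ solves the BSDE

$$
dY=-\inf_{q,\ell}\Big\{h(q,\ell)+z\cdot q+\sum_i\lambda^i\ell^iv^i\Big\}dt+z\cdot dW+\sum_iv^i\,dH^i,
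\qquad Y_T=\bar U(\psi^*).
$$

The characteristics of $\mathbb Q^*$ attain the infimum, the budget is exhausted, and $Z^*_T\bar U'(\psi^*)$ is proportional to $\widetilde Z_T$. So the analogue for this penalty of the forward–backward system in [12] has a solution. Nevertheless, $\psi^*$ achieves at most half of the value.

### 5.3 Ambiguity about which process jumps

We now drop the additive form (1). The total intensity $\lambda=\sum_i\lambda^i$ is known, and only its allocation is uncertain.

**Theorem 3.** *Assume A1 with $d\ge2$ constant intensities $\lambda^i>0$. Let $D$ be a compact convex subset of $\{\ell\in(0,\infty)^d:\sum_i\lambda^i\ell^i=\lambda\}$ which contains $\mathbf 1$ and at least one other point. Take as models all $\mathbb Q$ with $q=0$ and $\ell_t\in D$, with zero penalty. For each $\gamma\in(0,1)$ there is a complete market such that, for the utility $y^\gamma$ of terminal wealth and every $x>0$, we have $u(x)=u_{\mathbb P}(x)<\infty$ and $u(x)$ is not attained.*

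**Proof.** Under every model, $H=\sum_iH^i$ is a $\mathbb G$-Poisson process with rate $\lambda$. Choose $\ell\in D$ and $i$ with $\ell^i>1$, and let $\mathbb Q'$ have the constant characteristics $(0,\ell)$. Put $a=\lambda^i/\lambda$ and choose $b\in(a,a\ell^i)$.

Take consecutive intervals $I_1,I_2,\dots$ in $[0,T]$ such that $w_n=1-e^{-\lambda|I_n|}\in(0,1/8]$. Put $\varepsilon_n=1/(2n^2)$ and $y_0=2$, and define $y_n$ by

$$
w_ny_n+(1-w_n)\varepsilon_ny_{n-1}=y_{n-1}.
$$

Then $y_n\ge4y_{n-1}$, so the numbers $m_n=\varepsilon_ny_{n-1}$ are nondecreasing, with $m_1=1$. Moreover,

$$
0<y_0\prod_{j\ge1}(1-\varepsilon_j)\le y_nw_1\cdots w_n\le y_0 .
\tag{10}
$$

Let $J_n$ be the event that $H$ jumps in $I_n$. Let $\chi_n=1$ if the first such jump is a jump of $H^i$, and $\chi_n=0$ otherwise. Put $A_0=\Omega$ and

$$
A_n=A_{n-1}\cap J_n\cap\{\chi_1+\dots+\chi_n\ge bn\}.
$$

Starting from $\xi_0=y_0$, define

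$$
\xi_n=\begin{cases}
y_n&\text{on }A_{n-1}\cap J_n,\\
m_n&\text{on }A_{n-1}\setminus J_n,\\
\xi_{n-1}&\text{outside }A_{n-1}.
\end{cases}
$$

This sequence is a martingale under every model, so $\Phi(\xi_n)=y_0$. It is eventually constant a.s., and its limit $\xi\ge1$ satisfies (8). For every model $\mathbb Q$,

$$
\mathbb E^{\mathbb Q}[\xi]=y_0-\lim_ny_n\mathbb Q(A_n).
$$

Given $J_1\cap\dots\cap J_n$, the variables $\chi_1,\dots,\chi_n$ are independent Bernoulli variables, with mean $a$ under $\mathbb P$ and mean $a\ell^i$ under $\mathbb Q'$. Hoeffding's inequality and (10) give

$$
y_n\mathbb P(A_n)\le y_0e^{-2(b-a)^2n}.
$$

A random walk with positive drift stays nonnegative forever with positive probability. So (10) also gives $\inf_ny_n\mathbb Q'(A_n)>0$. Therefore $\mathbb E[\xi]=y_0>\mathbb E^{\mathbb Q'}[\xi]$.

We apply Lemma 2 with $\mathbb Q^*=\mathbb P$. Conditions 1 and 3 have just been checked. Condition 2 follows from (8), because $\varepsilon_{n+1}^{1-1/\gamma}y_n\mathbb P(A_n)\to0$. At the initial wealth given by the lemma, $u(x)=y_0$ is not attained, and the concavity inequality in its proof gives $u_{\mathbb P}(x)=y_0$. Both criteria are positively homogeneous, so the conclusion holds for every $x>0$. $\square$

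Here $\xi_n\to\xi$ in $L^1(\mathbb P)$, so Proposition 1 also fails without additivity.

## 6. Appendix: Proof of Lemma 3

Since (E) fails, at least one of the following cases occurs. In both, the characteristics which are not mentioned keep their reference values.

*First case: $h_0$ has no quadratic upper bound.* Let

$$
g(z)=\sup_q\{-z\cdot q-h_0(q)\}\ge0 .
$$

By A2 the supremum is finite and attained. A bound $g(z)\ge\epsilon|z|^2-C$ would give a quadratic upper bound on $h_0$ by conjugacy. Hence there are $z_k$ with $|z_k|\to\infty$ and $g(2z_k)=o(|z_k|^2)$.

Let $q_k$ attain the supremum at $z_k$. Then $g(2z_k)\ge2g(z_k)+h_0(q_k)$. Together with A2, this gives

$$
g(z_k)=o(|z_k|^2),\qquad |q_k|=o(|z_k|).
\tag{11}
$$

Fix $y'>y$ and $L>0$. For $v\ge t$, let

$$
Y_v=y+z_k\cdot(W_v-W_t)+g(z_k)(v-t),
$$

stopped when it leaves $(m,y')$ or at time $t+L/|z_k|^2$, whichever comes first. For large $k$ this happens before $t'$. Let $\mathbb Q^*$ have drift $q_k$ from $t$ until this stopping time. Properties 1 and 2 hold, because $z_k\cdot q+g(z_k)+h_0(q)\ge0$ with equality at $q=q_k$.

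By (11), the integral of the squared drift is at most $L|q_k|^2/|z_k|^2\to0$. So every real power of $Z^*_T$ tends to $1$ in $L^1(\mathbb P)$. Since $Y\le y'$ and $\mathbb E^*[Y_{t'}]\le y$, the first bound in property 4 holds with $K=2$ for large $k$.

On the time scale $|z_k|^2(v-t)\in[0,L]$, the process $Y$ is under $\mathbb P$ a stopped Brownian motion with drift $g(z_k)/|z_k|^2\to0$. Its laws under $\mathbb P$ and under $\mathbb Q^*$ therefore converge in total variation to the driftless law. Letting $k\to\infty$ and then $L\to\infty$, both $\mathbb Q^*(Y_{t'}=y')$ and $\mathbb P(Y_{t'}>m)$ tend to

$$
\frac{y-m}{y'-m}\in\Big[\frac{y-m}{y'},\frac y{y'}\Big].
$$

Choosing $L$, and then $k$, large enough gives property 3 and the second bound in property 4.

*Second case: $h_i(0)=\infty$ for some $i\ge1$.* The domain of $h_i$ is closed, so it has a smallest element $\underline\ell\in(0,1]$. For $z>0$, let

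$$
f(z)=\lambda^i\min_\ell\{h_i(\ell)+\ell z\}.
$$

The smallest minimizer $\ell(z)$ lies in $[\underline\ell,1]$ and is monotone in $z$. The function $f$ is Lipschitz and satisfies $f(z)\ge\lambda^i\underline\ell z$.

Take $y'\ge2y$, and solve $\dot\varphi=-f(y'-\varphi)$ with $\varphi(t)=y$. The solution decreases to $m$ after a time

$$
\vartheta\le\frac{2y}{\lambda^i\underline\ell\,y'},
$$

which is less than $t'-t$ for large $y'$.

Let $Y=\varphi$ until the first jump of $H^i$ in $(t,t+\vartheta]$. At that jump, send $Y$ to $y'$ and stop. If there is no such jump, stop at $m$. While $Y$ is running, let $\mathbb Q^*$ use the multiplier $\ell(z_v)$ for $H^i$, where $z_v=y'-\varphi(v)$. During this period,

$$
dY_v=-f(z_v)\,dv+z_v\,dH^i_v ,
$$

so properties 1 and 2 follow from the definition of $f$.

On $[\underline\ell,1]$ we have $h_i\le h_i(\underline\ell)<\infty$. The martingale property therefore gives

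$$
y\le m+y'\,\mathbb Q^*(Y_{t'}=y')+\lambda^ih_i(\underline\ell)\,\vartheta ,
$$

which implies property 3 for large $y'$.

Finally, the multiplier lies in $[\underline\ell,1]$ and acts on at most one jump, so $Z^*_T\ge\underline\ell$. Also $\mathbb P(Y_{t'}>m)\le\lambda^i\vartheta$. Property 4 follows with $K=2\underline\ell^{-s}$. $\square$
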